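# Connections in Random Lattices: The Price of Terminals versus the Price of Freezing

Claude

*Autonomous unpublished manuscript*

**Abstract.** A solution to the connection subgraph problem must contain prescribed terminals. The extended-mincost method goes further and freezes a cheapest connection of the terminals into the solution. We ask how much utility each requirement destroys. We work on large m × m lattices with independent uniform costs and utilities in {1, …, 10} and a fixed number of terminals, two of them at opposite corners. Near the feasibility threshold, the terminals cause a loss of order m. This loss falls at least as a power of the budget slack. It is bounded in probability once the budget is any fixed fraction of the total cost. Freezing a cheapest connection chosen without regard to utilities behaves differently: it loses Θ(m) at every budget from any fixed positive percentage of slack up to m²/3.

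## 1 Introduction

Conrad, Gomes, van Hoeve, Sabharwal, and Suter [5] use the connection subgraph problem to study how feasibility interacts with optimization. In their main application, a planner buys a connected set of parcels that joins several wildlife reserves, respects a budget, and has maximum utility. They compare running times on random lattices with and without reserves.

Gomes, van Hoeve, and Sabharwal [8] make larger instances tractable by computing a cheapest corridor and optimizing only over its extensions. In their experiments, the relative loss from this restriction shrinks as the budget grows.

These papers thus contain three nested problems: no terminals, terminals, and terminals with a frozen connection. We compare their optimal *values*. If the budget is generous, does a planner still pay for having to reach the reserves? And does it still matter that they were connected as cheaply as possible?

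One might expect both losses to be proportional to the side m of the lattice, because a corridor has to cross the whole landscape. We show that at large budgets this is true for freezing but false for the terminals. The table previews our results for the lattice model of [5] with a fixed number of terminals, as m → ∞. Here μ = Θ(m) is the cost of a cheapest corridor, and σ, β > 0 are arbitrary constants.

| Requirement | Budget C | Utility lost |
|---|---|---|
| Freezing | (1+σ)μ ≤ C ≤ m²/3 | Θ(m) |
| Terminals | μ ≤ C ≤ μ + εm | Ω(m) |
| Terminals | C ≥ Km | O(m(m/C)^γ) for some γ > 0 |
| Terminals | C ≥ βm² | O(1) in probability |

The closest rigorous work concerns *greedy lattice animals*, which are connected sets of maximum random weight. Their linear growth was established by Gandolfi and Kesten [7] and Martin [10]. Dembo, Gandolfi, and Kesten [6] found a phase transition for weights of both signs. Verges [12] proved a law of large numbers for animals through two prescribed points. It covers the regime in which size is proportional to distance, while our budgets range up to order m².

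Our problem leads to the critical point of this transition. There Hammond [9] showed, under a weak tail assumption, that the maximum weight in an n × n square is o(n log^c n) for every c > 2. He also deduced, assuming a strict concavity property, that the optimal animal has density zero. We need finer estimates, and we prove them for planar weights with finitely many values. In particular, Proposition 2 gives density zero without the concavity assumption whenever positive weights occur.

We borrow three ideas: local resampling from van den Berg and Kesten [3], shortcuts at successive scales from critical first-passage percolation [4], and the comparison of bulk and boundary effects from Aizenman and Wehr [1].

Section 2 defines the model, and Section 3 treats freezing. Section 4 develops the critical estimates, which Section 5 applies to the terminals. Section 6 discusses what remains open.

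## 2 Connection Subgraphs on Random Lattices

Let V = {1, …, m}², with nearest-neighbor edges and ℓ₁ distance |x − y|. The costs c(v) and utilities u(v) are independent and uniform on {1, …, 10}. The terminal set T is chosen independently of them. It contains two opposite corners and has at most k vertices, where k is fixed.

An *animal* is a finite nonempty connected vertex set. A *solution* is an animal in V that contains T. Let μ be the minimum cost of a solution, so that m ≤ μ ≤ 20km. As in the first phase of [8], let S be a solution of cost μ, selected by any rule that ignores the utilities.

**Definition 1 (Three Optima).** For a budget C ≥ μ, consider the maximum utility of an animal H ⊆ V with c(H) ≤ C. We denote it by

1. FREE(C), if there is no further constraint;
2. OPT(C), if H must contain T;
3. EXT(C), if H must contain S.

The *price of the terminals* is FREE − OPT, and the *price of freezing* is OPT − EXT.

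We write "whp" for "with probability tending to 1 as m → ∞". Constants may depend on k. The *ring* of a rectangle is its set of boundary vertices. We use two elementary facts throughout.

- If an animal H meets a rectangle B, then replacing H ∩ B by a connected subset of B that contains the ring leaves an animal.
- If X ⊆ H are animals, then the vertices of H ∖ X can be deleted one at a time while preserving connectivity.

## 3 The Price of Freezing

We first show that a cheap solution cannot avoid certain local configurations. Let g = 10⁴, and partition V into a grid of *blocks* with side lengths between g and 2g. A block is *ideal* if all its vertices have cost 1 and utility 10. Let R(H) count the ideal blocks that contain at least 13 vertices of H.

**Lemma 1.** *There is η > 0 such that whp every solution H satisfies c(H) + R(H) ≥ μ + ηm.*

*Proof.* Let F be the minimum of c + R over solutions, attained at H₀. Call a block B *attractive* if, after B is reset to be ideal, every minimizer has at least 13 vertices in B. This event depends only on the data outside B.

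Suppose that H₀ ∩ B has at least 117 vertices of cost at least 2. Resetting B lowers the value of H₀ by at least 116. It lowers the value of a solution with at most 12 vertices in B by at most 108. Hence B is attractive.

The set H₀ contains a path with m vertices that starts at a given corner terminal. Except with probability 3^m·2^m·10^(−0.9m) = o(1), every such path has at least m/10 vertices of cost at least 2. The path meets at most 4⌈m/g⌉ blocks. For large m, the blocks holding fewer than 117 of these vertices therefore account for at most m/20 of them. So whp at least m/(80g²) blocks are attractive.

A block is ideal with probability at least 100^(−4g²), independently of whether it is attractive. Since F − μ ≥ R(H₀), we get E(F − μ) ≥ 2ηm for a constant η > 0.

Resampling a block increases F by at most 36g² + 1, and can increase it only if the block meets H₀. Also |H₀| ≤ F ≤ 2μ. The Efron–Stein inequality gives Var F = O(m), and in the same way Var μ = O(m). Chebyshev's inequality finishes the proof. □

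The next lemma lets us spend spare budget at a profit. The *surplus* of a set X is u(X) − c(X).

**Lemma 2.** *Let L = ⌈ln m⌉. Whp, every solution X with c(X) ≤ m²/3 can be changed into a solution whose surplus is larger by at least L²/50 and whose cost is larger by at most 50L².*

*Proof.* Partition V into a grid of rectangles with sides between L and 2L. The *comb* of a rectangle B consists of its ring, every third row, and all other vertices with u > c. It is connected, and it stays connected when any vertices of B are added.

We have E(u − c) = 0, E(u − c)⁺ = 1.65, and E(u − 2c)⁺ = 0.7. By Hoeffding's inequality, whp every B has a comb of surplus at least 1.09|B| and satisfies Σ_B (u − 2c)⁺ ≤ 0.71|B|.

Some rectangle B within distance 4L of X has c(X ∩ B) ≤ |B|/3. If X meets all rectangles, this follows by averaging. Otherwise, take a rectangle missed by X that is next to one it meets. Since u − c ≤ (u − 2c)⁺ + c, the surplus of X ∩ B is at most 1.05|B|.

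Replace X ∩ B by the comb together with T ∩ B. If X missed B, add a shortest connecting path. The surplus grows by at least 0.04|B| − O(L), and the cost by at most 40L² + O(L). □

**Theorem 1 (Price of Freezing).** *There is ε > 0 such that whp, for all budgets with μ + ln³m ≤ C ≤ m²/3,*

$$\varepsilon\min\{C-\mu,\;m\}\;\le\;\mathrm{OPT}(C)-\mathrm{EXT}(C)\;\le\;10\mu .$$

*Proof.* For the upper bound, take an optimal solution and fix one terminal. Delete other vertices, preserving connectivity, until the cost is at most C − μ or only that terminal remains. Then add S. At most μ vertices were deleted.

For the lower bound, consider the terminal-free blocks B that have all costs equal to 1 and |S ∩ B| ≥ 13. By Lemma 1, whp there are at least ηm − k of them. Call such a block a *trap* if u = 1 on B ∩ S and u = 10 on B ∖ S. Given the costs and S, these blocks are traps independently, each with probability at least 10^(−4g²). So whp there are Ω(m) traps.

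We claim that an animal X containing a trap B stays connected after a suitable vertex of S ∩ B is deleted. By minimality, every nonterminal vertex of S has at least two neighbors in S. Only 12 ring vertices are corners of B or adjacent to corners. Hence S contains either an interior vertex of B, or two adjacent ring vertices x, y that are not corners.

An interior vertex can be deleted. In the second case, let x′ and y′ be the neighbors of x and y outside B. If y′ ∉ X, delete y. Otherwise delete x, since x′, if present, remains attached through y′. This proves the claim. The choice depends only on X ∩ B⁺, where B⁺ is B together with its neighbors.

Let H attain EXT(C). Choose J = ⌊ε₁ min{C − μ, m}⌋ traps, where ε₁ is a small constant. Add them to H, and let a be the number of new vertices. Then apply the claim in each chosen trap in turn. The resulting solution H′ satisfies

$$c(H')=c(H)+a-J,\qquad u(H')=u(H)+10a-J .$$

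Let S′ be the part of H′ that lies in S or in one of the chosen sets B⁺. This part was connected before the deletions, and the same local choices keep it connected. Thus S′ is a solution. Its cost is μ + O(J), which is at most C when ε₁ is small.

*Case a ≥ J/5.* Delete vertices of H′ ∖ S′, preserving connectivity, until the budget is met. This takes at most (a − J)⁺ deletions. The gain over H is at least 10a − J − 10(a − J)⁺ ≥ J.

*Case a < J/5.* Now c(H′) ≤ C − 4J/5, and the surplus of H′ is at least that of H. Apply Lemma 2 repeatedly, stopping just before the cost would exceed C. This must happen, because the surplus is bounded. The final cost exceeds C − 50L², so at least (4J/5 − 50L²)/(50L²) steps were made. Since utility is surplus plus cost, the gain over H is at least J/3125 − O(ln²m) = Ω(J). □

In this range OPT(C) = Θ(C), so we obtain the order of the quantity plotted in [8].

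**Corollary 1 (Relative Utility Gap).** *Fix σ₀ > 0. Whp, for all C = (1+σ)μ ≤ m²/3 with σ ≥ σ₀, we have (OPT − EXT)/OPT = Θ(1/σ).*

## 4 Connections at the Critical Price

Give the vertices of ℤ² i.i.d. bounded weights w. The maximum weight of an n-vertex animal through the origin, divided by n, converges almost surely to a constant N. (This is [7], after shifting the weights to be positive.) We use two further published facts.

- **Martin's bound [10].** For nonnegative weights, N ≤ κ∫₀^∞ Pr(w > y)^(1/2) dy, where κ is an absolute constant.
- **Disjoint occurrence [2, 11].** Suppose the weights take finitely many values. Fix a finite region, and a property of animals that is determined by their vertices and the weights on them. If the region contains such an animal with probability p, then it contains i disjoint ones with probability at most p^i.

*Throughout this section, w takes finitely many values in [−1, 1], and N = 0.* Let Gₙ be the maximum weight of an animal in an n × n square.

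For s > 0, write X ≼ s if E exp(X/s) ≤ e. This implies EX ≤ s and Pr(X ≥ ys) ≤ e^(1−y). By convexity:

- if X ≼ s ≤ s′, then E exp(X/s′) ≤ exp(s/s′);
- if X ≼ s and X′ ≼ s′, then X + X′ ≼ s + s′;
- if X₁, …, X_i ≼ s, then their maximum is ≼ (1 + ln i)s.

Weights do not add over overlapping animals, so we confine our connections to regions that fit together. The *lens* of two distinct vertices is

$$\Lambda(x,y)=\{p:\ |p-x|<|x-y|,\ |p-y|<|x-y|\}.$$

A *link* from x to y is a set P with y ∈ P ⊆ Λ(x,y) ∪ {y} such that P ∪ {x} is connected. The *toll* τ(x,y) is the minimum of −w(P) over all links. A shortest path shows that τ(x,y) ≤ |x − y|.

Suppose that x₀, …, x_j lie in this order on a shortest path. By the triangle inequality, a link from x_(i−1) to x_i lies in Λ(x₀,x_j) ∪ {x_j}, and its vertices p satisfy |x_(i−1) − x₀| < |p − x₀| ≤ |x_i − x₀|. Hence the successive links are disjoint, and their union is a link from x₀ to x_j.

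**Proposition 1 (Sublinear Tolls).** *There are absolute constants α ∈ (0, 1/2] and A, κ₂ ≥ 1 such that, with φ(n) = An^(1−α), for all n ≥ 1,*

$$\tau(0,ne_1)\preccurlyeq\varphi(n),\qquad G_n\preccurlyeq\kappa_2\,\varphi(n).$$

We prove the first bound by induction. In Lemmas 3–6, assume that τ(0,re₁) ≼ φ(r) for all r < n. By symmetry, τ(x,y) ≼ 2φ(|x − y|) whenever 0 < |x − y| < n. *The constants in these lemmas do not depend on A ≥ 1 or α ∈ (0, 1/2].*

**Lemma 3 (Funnels).** *Let h = 2^J with 2h < n, let U = (−h, 0]², and let z = 4he₁. Each x ∈ U has a link P_x to z that lies in the columns x₁ < p₁ ≤ z₁, such that Z = max_x(−w(P_x)) ≼ κ₁φ(h).*

*Proof.* Put x^j = 2^j⌈x/2^j⌉ + 2^(j+1)e₁, with rounding done coordinatewise. Both coordinates are nondecreasing along x, x⁰, …, x^J = 2he₁, z. Let P_x be the union of optimal links along this sequence.

The first and last steps are horizontal. The step from x^j to x^(j+1) has length at most 2^(j+2) and vertical displacement at most 2^j. Its lens therefore extends less than 2^j columns beyond its endpoints. This proves the claim about columns.

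As x varies over U, that step has at most 4^(J−j) possibilities. Hence

$$Z\preccurlyeq 2+\varphi(2h)+\sum_{j<J}\bigl(1+2(J-j)\bigr)\,2\varphi(2^{j+2}).$$

Since φ(2^(j+2)) ≤ 4·2^(−(J−j)/2)φ(h), the right side is O(φ(h)). □

A funnel attached at a rightmost vertex of an animal does not overlap the animal, and it ends at a *tip* z that depends only on U. A mirrored funnel does the same at a leftmost vertex.

**Lemma 4.** *If h is a power of two with 2h < n, then G_h ≼ κ₂φ(h).*

*Proof.* Attach both funnels to a heaviest animal in U. The result lies in the vertical strip between the two tips, and both tips are on the horizontal axis. Independent copies in consecutive strips therefore join into one animal. If their mean weight were positive, the law of large numbers would give N > 0. Hence EG_h ≤ 2κ₁φ(h). As G_h ≥ −1, Markov's inequality gives Pr(G_h ≥ b) ≤ 1/2 for b = 4κ₁φ(h) + 1.

An animal of weight at least i(4b + 1) contains i disjoint animals of weight at least b. To find them, root a spanning tree and repeatedly cut off a lowest rooted subtree of weight at least b. Each cut removes weight at most 4b + 1. By disjoint occurrence, Pr(G_h ≥ i(4b + 1)) ≤ 2^(−i), which implies the lemma. □

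So far we have used N ≤ 0. We now use N ≥ 0. Let ℓ be a power of two with 8ℓ < n. Call an animal *long* if two of its vertices differ by at least ℓ in some coordinate. Call it *good* if it is long and has weight at least −φ(ℓ)/4.

**Lemma 5.** *A square of side 3ℓ contains a good animal with probability at least an absolute constant p₀ > 0.*

*Proof.* Let p be this probability, and assume p ≤ 1/2. Tile ℤ² by squares of side ℓ. For a tile z, consider the concentric square of side 3ℓ. Let ν_z be the maximum number of disjoint good animals in it, and let G(z) be the maximum weight of an animal in it. Set

$$Y_z=\nu_z\bigl(G(z)^+/\varphi(\ell)+1/4\bigr).$$

Disjoint occurrence and Lemma 4 with h = 4ℓ give Pr(Y_z > y) ≤ min{p, κ₃exp(−√y/κ₃)}. So ∫Pr(Y_z > y)^(1/2) dy tends to 0 uniformly as p → 0.

The Y_z are i.i.d. within each of the nine classes of tiles modulo 3. Apply Martin's bound to each class, filling the other tiles with independent copies. If p is below a suitable absolute constant p₀, then almost surely Σ_Γ Y_z ≤ |Γ|/72 for every sufficiently large connected set Γ of tiles that contains the origin's tile.

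Take a large animal H through the origin, and let Γ be the set of tiles it meets. Root a spanning tree of H, and repeatedly cut off a lowest long rooted subtree. Suppose this gives i pieces. Each piece lies within ℓ of its top vertex in both coordinates, and hence in the enlarged square of that vertex's tile. The remainder is not long, so it has at most ℓ² vertices. Thus |Γ| ≤ 9(i + 1), and

$$w(H)\le \ell^2+\varphi(\ell)\Bigl(\sum_{z\in\Gamma}Y_z-\frac i4\Bigr)\le \ell^2+\varphi(\ell)\Bigl(\frac14-\frac{|\Gamma|}{72}\Bigr).$$

Since |Γ| ≥ |H|/ℓ², this gives N < 0, a contradiction. □

**Lemma 6 (Shortcuts).** *There are absolute constants q > 0 and ℓ₀ ≥ 1 with the following property. If ℓ ≥ ℓ₀, there is an integer M ∈ [2ℓ, 8ℓ] such that, with probability at least q, the rectangle [1,M] × [−5ℓ,5ℓ] contains an animal through e₁ and Me₁ of weight at least −φ(M)/2.*

*Proof.* Let δ ≤ 1/8 be a power of two, and set ℓ₀ = 1/δ. Divide a square Q of side 3ℓ into cells of side h = δℓ. Put p₁ = p₀(δ/3)⁴/2. By Lemma 5, symmetry, and averaging, there are two fixed cells such that, with probability at least p₁, the square Q contains a good animal of horizontal extent at least ℓ with a leftmost vertex in the first cell and a rightmost vertex in the second.

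Attach the corresponding funnels. Since φ(h) ≤ √δ φ(ℓ), each has Z ≥ φ(ℓ)/24 with probability at most exp(1 − 1/(24κ₁√δ)). Fix δ so that this is at most p₁/4. Then, with probability at least p₁/2, some animal of weight at least −φ(ℓ)/3 joins the two fixed tips. It stays within distance ℓ of Q and within the W columns spanned by the tips, where ℓ ≤ W ≤ 4ℓ.

The mirror image of this event, in the next W columns, is independent of it. When both occur, the two animals are adjacent, and their outer tips lie in the same row. Take M = 2W and q = p₁²/4, and translate. Finally, 2φ(ℓ)/3 ≤ φ(M)/2 because φ(M) ≥ √2 φ(ℓ). □

*Proof of Proposition 1.* Take A = 200ℓ₀. For n ≤ A we have τ(0,ne₁) ≤ n ≤ φ(n). For n > A, choose a power of two ℓ ∈ (n/200, n/100], and take M from Lemma 6. Write n = r + M + r′ with r = ⌊(n − M)/2⌋. All three summands are at least n/100.

Consider the sets P ⊆ Λ(0,ne₁) that lie in columns r+1, …, r+M, contain (r+M)e₁, and have P ∪ {re₁} connected. Let X be the minimum of −w(P) over them. Then

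$$\tau(0,ne_1)\le\tau(0,re_1)+X+\tau((r+M)e_1,ne_1).$$

The three terms use disjoint columns, so they are independent. Links from re₁ to (r+M)e₁ are admissible for X, so X ≼ φ(M). The translated rectangle of Lemma 6 lies in Λ(0,ne₁), so Pr(X ≤ φ(M)/2) ≥ q.

Put ξ = exp((X/φ(M) − 1)/2). We have Eξ² ≤ 1 and 2ξ = 1 + ξ² − (1 − ξ)². Therefore

$$\mathbb E\,\xi\le 1-q(1-e^{-1/4})^2/2\le 1-q/50 .$$

Since 2φ(M) ≤ φ(n), Jensen's inequality gives ln E exp(X/φ(n)) ≤ (1 − q/25)φ(M)/φ(n). By independence,

$$\ln \mathbb E\, e^{\tau(0,ne_1)/\varphi(n)}\le\Bigl(\frac rn\Bigr)^{1-\alpha}+\Bigl(\frac{r'}n\Bigr)^{1-\alpha}+\Bigl(1-\frac q{25}\Bigr)\Bigl(\frac Mn\Bigr)^{1-\alpha}\le100^{\alpha}\Bigl(1-\frac q{2500}\Bigr).$$

This is at most 1 for a small absolute α, which completes the induction. The bound on Gₙ follows from Lemma 4 by rounding n up to a power of two and doubling κ₂. □

Thus long connections lose little weight. Filling a positive fraction of the lattice, on the other hand, loses a great deal.

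**Proposition 2 (Diminishing Returns).** *Suppose in addition that the largest value b of w is positive. For every θ > 0 there is δ > 0 such that whp every animal H ⊆ V with |H| ≥ θm² has w(H) ≤ −δm².*

*Proof.* Fix a large L and put ζ = L^(α/2−1). In an L × L square Q, obtain w′ from w by resetting each weight to b independently with probability ζ. The relative entropy of the law of w′ with respect to that of w is at most ζ²L²/Pr(w = b). The entropy inequality and Proposition 1 give

$$\mathbb E\,G_L(w')\le\kappa_2\varphi(L)\bigl(1+O(\zeta^2L^2)\bigr)=O(L).$$

Let f(X) = (1 − ζ)w(X) + ζb|X|, which is the expectation of w′(X) given w. Let Y_Q be the maximum of f over animals in Q. Then EY_Q ≤ EG_L(w′) = O(L).

Tile V by such squares, leaving at most 2Lm vertices uncovered. If |H| > L², then H ∩ Q together with the ring of Q is an animal, so f(H ∩ Q) ≤ Y_Q + 4L. By the law of large numbers, whp all such H satisfy f(H) ≤ Km²/L, with K independent of L. Hence

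$$(1-\zeta)\,w(H)\le\bigl(K-b\theta L^{\alpha/2}\bigr)m^2/L .$$

Choose L so that the bracket is negative. □

## 5 The Price of the Terminals

We return to costs and utilities. The constant N for the weights u − λc is continuous in λ, and it is positive at λ = 0.

It is nonpositive at λ = 9.9. Indeed, at most 16ⁿ animals of size n contain the origin, and 16ⁿ·2ⁿ·100^(−0.9n) is summable. So in every large such animal, at most 90% of the vertices have (c,u) = (1,10). These have weight 0.1, and all others have weight at most −0.9.

Fix the *critical price* ρ ∈ (0, 9.9] at which N = 0, and put w = (u − ρc)/100. Section 4 applies to w, and

$$u(H)=\rho\,c(H)+100\,w(H).\tag{1}$$

**Lemma 7 (Peeling).** *Whp, for every animal H ⊆ V and every o ∈ H, there are animals H = H₀ ⊃ H₁ ⊃ … ⊃ {o}, each with one vertex fewer than the last, such that w(H ∖ H_j) ≤ m^(1−α/2) for all j.*

*Proof.* Root a spanning tree at o. Delete its vertices in postorder, visiting larger subtrees first. When v is next to be deleted, the deleted set consists of the subtrees of the children of v, and the subtrees of earlier siblings of vertices on the path from o to v. A vertex with an earlier sibling has at most half the subtree size of its parent. So the deleted set is a disjoint union of O(ln m) animals. By Proposition 1, whp G_m ≤ m^(1−α) ln m. □

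We build connections on a coarse grid. For r ≥ 2 and a square D of side at least 20r, the *r-grid* of D consists of the points of rℤ² at distance at least r from the complement of D. Its edges join points at distance r. Every vertex of D is within distance 4r of the grid.

For an edge e, let τ_e be its toll, and let P_e be an optimal link together with both endpoints. The set P_e has O(r²) vertices. The lens of e is the open ℓ₁ ball of radius r/2 about its midpoint. These lenses lie in D, are disjoint, and contain no grid points.

Let τ°_e be minus the weight of the part of P_e inside the lens. The variables τ°_e are independent, and τ°_e ≤ τ_e + 1 ≼ 2φ(r). Since 1 + e < e², Markov's inequality gives, for any fixed set of at most n edges,

$$\Pr\Bigl(\sum_e(\tau^\circ_e)^+>6n\varphi(r)\Bigr)\le e^{-n}.\tag{2}$$

**Theorem 2 (Price of the Terminals).** *There are constants ε, γ, K > 0 such that the following hold.*

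*(a) Whp, FREE(C) − OPT(C) ≥ εm for all μ ≤ C ≤ μ + εm.*

*(b) Whp, FREE(C) − OPT(C) ≤ Km(m/C)^γ for all C ≥ Km.*

*(c) For every β > 0 there is K_β such that, for all y ≥ 0,*

$$\Pr\bigl(\mathrm{FREE}(C)-\mathrm{OPT}(C)>y\text{ for some }C\ge\beta m^2\bigr)\le K_\beta\, e^{-y^2/K_\beta}+o(1).$$

*Proof of (a).* Let H attain OPT(C). By Lemma 1, it meets at least (η − ε)m ideal blocks. At most εm terminal-free blocks lie entirely in H, because deleting an interior vertex from each leaves a solution. For ε ≤ η/5, we can therefore add J = ⌊ηm/2⌋ vertices of cost 1 and utility 10, each adjacent to H.

Now peel until the deleted cost first reaches J. By (1) and Lemma 7, the deleted utility is at most 9.9J + o(m). The resulting animal meets the budget and gains at least J/10 − o(m). Decrease ε if necessary. □

*Proof of (b).* We may assume C ≤ 10m². Put r = ⌊(C/m)^(1/4)⌋, and use the r-grid of V. By (2) and a union bound, whp Σ(τ°_e)⁺ = O(mr^(−α)) along every grid row and column, for all relevant r.

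Let H attain FREE(C), and peel it toward any vertex o. For each terminal t, fix a *route* in the grid that follows one row and one column, from a point within 4r of t to a point within 4r of o. We exchange parts of H for parts of these routes, in steps small enough to spend the budget almost exactly.

Let i_t(j) be the largest i such that the sets P_e of the first i edges of the route avoid H_j. This number is nondecreasing in j. The grid point reached after i_t(j) edges is within 4r of H_j, and hence within 4r + 1 of H_(j+1).

Start with j = 0 and a_t = i_t(0). If some a_t < i_t(j), increase that a_t by one. Otherwise increase j, stopping when the peeling is exhausted. At each stage, form a solution X from:

- the animal H_j;
- the starting point of each route, and the sets P_e of its first a_t edges;
- at most 2k paths of length at most 4r + 1, which join these partial routes to their terminals and to H_j.

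The set X is the disjoint union of H_j, the lens parts of the distinct links used, and O(m/r + r) further vertices. Since r ≤ (10m)^(1/4), Lemma 7 gives

$$w(X)\ge w(H)-O(mr^{-\alpha}).$$

Consecutive solutions differ in cost by O(r²). The last one costs O(mr), which is at most C when K is large. Take the first X with c(X) ≤ C. If it is the initial solution, it contains H and we are done. Otherwise c(X) ≥ C − O(r²), and (1) gives u(X) ≥ u(H) − O(mr^(−α)). This proves (b) with γ = α/4. □

*Proof of (c).* We show that an optimum without terminals passes close to every terminal of its own accord. Constants may now depend on β.

Let H attain FREE(C), where C ≥ βm². We may assume H ≠ V. Then c(H) > C − 10, so |H| ≥ βm²/11. We work on the event of Proposition 2, on which w(H) ≤ −δm².

*Releasing budget.* Tile V by squares of side L = ⌈200/δ⌉, leaving at most 2Lm vertices uncovered. Call a square Q *poor* if w(H ∩ Q) ≤ −δL²/2. There are at least δm²/(4L²) poor squares.

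To *clear* a poor square, replace H ∩ Q by the ring of Q. This preserves connectivity and raises the weight by at least δL²/4. It saves a cost between δL²/4 and 10L². Thus clearing can release a total budget of at least δ²m²/16, and it gains weight at least δ/40 per unit released.

*Filling a hole.* Fix r ≥ 2 with 16Ar^(−α) ≤ δ/80, and fix a small constant λ ≤ 1/8. Suppose that a terminal t is at distance d from H, where d exceeds a large constant. Let D ⊆ V be a square of side h = ⌊λd⌋ with a corner at t, chosen by a fixed rule.

Let X be the union of the sets P_e over the n edges of the r-grid of D. Then n ≥ h²/r² and c(X) ≥ nr/2. Say that D *fails* if the event in (2) occurs for these edges. If D does not fail, then

$$w(X)\ge-6n\varphi(r)-2n\ge-8n\varphi(r)\ge-\delta\,c(X)/80 .$$

Clear poor squares until the saved cost first reaches c(X) + 20d. This is possible for small λ, because d ≤ 2m and c(X) ≤ 10h². The new rings lie within 2L of H, so they avoid D. Add X, and join it to the rest by a path with at most 2d vertices.

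The new animal has cost between c(H) − 20d − 10L² and c(H). Its weight is at least w(H) + δc(X)/80 − 2d. Since c(X) = Ω(d²), equation (1) shows that its utility exceeds u(H), a contradiction.

Hence D fails. For each fixed t and h, this has probability at most exp(−h²/r²). Sum over the terminals and over h ≥ ⌊λy⌋. Except with probability K′exp(−y²/K′) + o(1), every terminal is within distance y of every such H, simultaneously for all C ≥ βm².

*Attaching the terminals.* Join the terminals to H by shortest paths, at a cost of at most 10k·min{y, 2m}. Restore the budget by clearing poor squares that avoid these paths, of which there are Ω(m²). At most 10ky clearings are needed, and each loses utility at most 10L². The total loss is O(y), and rescaling y proves (c). □

## 6 Summary and Discussion

We compared the utility lost by requiring the terminals with the utility lost by connecting them as cheaply as possible. On large random lattices with a fixed number of terminals and budget βm², where 0 < β ≤ 1/3, the first loss is bounded in probability and the second is Θ(m). In the range of Corollary 1, the relative gap of the extended-mincost method shrinks only because the total utility grows. The absolute gap keeps the same order throughout.

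Our results are asymptotic. The constants are far too weak to make predictions for the lattices of order 10 used in [5, 8]. We have not found the best exponent in Theorem 2(b) or proved a matching lower bound. Theorem 1 does not determine the order of the gap as the percentage of slack tends to zero. It also does not cover rules that use utilities to choose among cheapest solutions, and we leave open how much such rules can help.

## References

[1] M. Aizenman and J. Wehr. Rounding effects of quenched randomness on first-order phase transitions. *Comm. Math. Phys.*, 130:489–528, 1990.

[2] J. van den Berg and H. Kesten. Inequalities with applications to percolation and reliability. *J. Appl. Probab.*, 22:556–569, 1985.

[3] J. van den Berg and H. Kesten. Inequalities for the time constant in first-passage percolation. *Ann. Appl. Probab.*, 3:56–80, 1993.

[4] L. Chayes. On the critical behavior of the first passage time in d ≥ 3. *Helv. Phys. Acta*, 64:1055–1071, 1991.

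[5] J. Conrad, C. P. Gomes, W.-J. van Hoeve, A. Sabharwal, and J. Suter. Connections in networks: Hardness of feasibility versus optimality. In *CPAIOR*, LNCS 4510, pages 16–28, 2007.

[6] A. Dembo, A. Gandolfi, and H. Kesten. Greedy lattice animals: Negative values and unconstrained maxima. *Ann. Probab.*, 29:205–241, 2001.

[7] A. Gandolfi and H. Kesten. Greedy lattice animals II: Linear growth. *Ann. Appl. Probab.*, 4:76–107, 1994.

[8] C. P. Gomes, W.-J. van Hoeve, and A. Sabharwal. Connections in networks: A hybrid approach. In *CPAIOR*, LNCS 5015, 2008.

[9] A. Hammond. Greedy lattice animals: Geometry and criticality. *Ann. Probab.*, 34:593–637, 2006.

[10] J. B. Martin. Linear growth for greedy lattice animals. *Stochastic Process. Appl.*, 98:43–66, 2002.

[11] D. Reimer. Proof of the van den Berg–Kesten conjecture. *Combin. Probab. Comput.*, 9:27–32, 2000.

[12] J. Verges. Law of large numbers for greedy animals and paths in an ergodic environment. arXiv:2409.14773, 2024.
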